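# Sharp Limits of Trace-Penalized Model Selection for Generalized Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Gao and Carroll (2023) gave a criterion for generalized estimating equations (GEE) that is selection consistent with a divergent number $p_n$ of covariates, even when the working correlation is wrong. We determine how far this property extends. We study criteria that estimate with one working correlation $R$, measure fit with another, $M$, and penalize a sandwich trace. The choice $M=R$ is their criterion, and $M=I$ is Pan's QIC with a free multiplier. We assume a fixed cluster size, a common true correlation, bounded well-conditioned designs, light tails, $p_n^4/n\to0$ and a minimum signal. We find the exact constant $c^*$ such that the multiplier $c\log p_n$ is consistent for all such designs if $c>c^*$, but not if $c<c^*$. This constant equals 2 only when $M=R$, and it can be infinite. For clusters of size at least three, every criterion with $M\ne R$ has a true correlation and a Gaussian linear design for which no multiplier is consistent. In an orthogonal Gaussian design, we also find the exact loss in signal strength caused by $M\neq R$.

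*Key words and phrases:* effective degrees of freedom, generalized estimating equation, lower bound, model selection consistency, QIC.

## 1. Introduction

The GEE method of Liang and Zeger (1986) specifies no likelihood, so a selection criterion for it must borrow a measure of fit. The QIC of Pan (2001) evaluates the independence quasi-likelihood at the GEE estimate and adds twice a sandwich trace. Luo and Pan (2022) used a version with a BIC-type multiplier. Cantoni et al. (2005) generalized Mallows' $C_p$, and Wang and Qu (2009) obtained a consistent criterion for a fixed number of covariates from the quadratic inference function.

With many covariates, the multiplier of the penalty has to grow. For linear regression, Foster and George (1994) introduced the multiplier $2\log p_n$, and Chen and Chen (2008) and Kim et al. (2012) proved consistency of related criteria. Gao and Song (2010) and Gao and Carroll (2017) treated composite likelihoods with trace penalties.

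Wu, Gao and Carroll (2023) brought this theory to GEE. Their generalized information criterion (GIC) combines a quadratic form of the residuals with a trace penalty. They showed consistency under $p_n^5\log p_n/n\to0$ for a multiplier above $6\omega\log p_n$, where $\omega$ is a ratio of effective to nominal degrees of freedom. The working correlation may be misspecified. They noted that consistency of QIC had not been established, and attributed its overfitting in their simulations to its small multiplier.

One might therefore expect their theorem to carry over to QIC once the multiplier is raised. A small example shows the obstacle. Take a linear model with two independent unit-variance responses per cluster, one covariate with values $(2,1)^T$, and working correlation $0.8$. The GEE estimate averages $(2Y_{i1}-Y_{i2})/3$, so the limiting QIC trace is $5\times5/9=25/9$. After a needless intercept is added, the trace is 2. The larger model has the smaller penalty, and raising the multiplier favors it.

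In this paper, we place GIC and QIC in one family. Under the conditions of Section 2.4, we give a necessary and sufficient condition for a member to be consistent over all designs with a multiplier of order $\log p_n$, and we find the exact constant. For cluster sizes of at least three, GIC is the only member that meets the condition for every true correlation. To our knowledge, these are the first such results for QIC.

Some ingredients have precedents. Meng and Xie (2014) discuss how a correct restriction on a model can make an inefficient estimator worse. Monotonicity of the trace penalty, when the fit and the estimate are matched, appears in Ng and Joe (2014) and in Wu, Gao and Carroll (2023, Lemma 6). Our reduction of the search to small connected sets follows an idea of Ji and Jin (2012) and Jin et al. (2014). They assume sparse Gram matrices, and we avoid that assumption with Maurey's sampling method (Pisier, 1981).

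Section 2 defines the criteria and states the results. Section 3 evaluates them for common correlation structures. All proofs are in the Appendix.

## 2. Model Selection with Two Working Correlations

### 2.1 Generalized Estimating Equations

We observe $n$ independent clusters of size $m\ge2$. Cluster $i$ has a response $Y_i$ and a nonrandom $m\times p_n$ design $X_i$ with rows $x_{ij}^T$. The mean $\mu_i(\beta)$ satisfies $g(\mu_{ij})=x_{ij}^T\beta$. Write $A_i(\beta)=\mathrm{diag}\{\nu(\mu_{ij})\}$ for the marginal variances and $D_i(\beta)=\partial\mu_i/\partial\beta^T$. For a correlation matrix $R$, let
$$V_i(\beta;R)=A_i^{1/2}RA_i^{1/2},\qquad U_i(\beta)=D_i^TV_i(\beta;R)^{-1}(Y_i-\mu_i),\qquad U=\sum_iU_i .$$

A model is a subset $s$ of $F=\{1,\ldots,p_n\}$. Its GEE estimate $\widehat\beta_s$ is supported on $s$ and solves the coordinates of $U=0$ in $s$. The true coefficient vector $\beta^*$ has support $T$. The models containing $T$ form $S_+$, and the others form $S_-$.

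### 2.2 A Family of Information Criteria

Let $M$ be a second correlation matrix. We measure fit by
$$L(\beta)=\sum_i\{Y_i-\mu_i(\beta)\}^TV_i(\widehat\beta_F;M)^{-1}\{Y_i-\mu_i(\beta)\}.\tag{2.1}$$
When $M=I$, we also allow the quasi-likelihood measure
$$L(\beta)=-2\sum_{i,j}\int^{\mu_{ij}(\beta)}\frac{Y_{ij}-t}{\nu(t)}\,dt.\tag{2.2}$$

Put $\Omega(R)=n^{-1}\sum_iD_i^TV_i(\beta;R)^{-1}D_i$ and $W=n^{-1}\sum_iU_iU_i^T$. A subscript $s$ denotes the submatrix on $s$, evaluated at $\widehat\beta_s$. The criterion is
$$IC(s)=L(\widehat\beta_s)+\gamma_n\widehat d_s,\qquad \widehat d_s=\mathrm{tr}\{\Omega_s(M)\Omega_s(R)^{-1}W_s\Omega_s(R)^{-1}\}.\tag{2.3}$$
With $M=R$, this is GIC with the usual empirical estimate of the variability matrix. With $M=I$, the measure (2.2) and $\gamma_n=2$, it is QIC. We say that the criterion *selects* $T$ if $T$ is its unique minimizer over all models.

### 2.3 The Cost of One More Covariate

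Let $R^*$ be the true correlation matrix, and define
$$B=R^{1/2}M^{-1}R^{1/2},\qquad \Sigma=R^{-1/2}R^*R^{-1/2},\qquad \kappa=\lambda_{\max}(B)/\lambda_{\min}(B).$$
We let $B$ and $\Sigma$ act blockwise on $\mathbb R^{rm}$ for every $r\ge1$, and write $\|x\|_B^2=x^TBx$. For an orthogonal projection $P$, let $d(P)=\mathrm{tr}(BP\Sigma P)$.

A *step* is a pair $(P,z)$, where $P$ is an orthogonal projection on some $\mathbb R^{rm}$ and $z$ is a unit vector with $Pz=0$. It represents a model and one new covariate. Put $y=2(I-P)Bz-(z^TBz)z$ and
$$\Delta(P,z)=(z^TBz)(z^T\Sigma z)+2z^TBP\Sigma z,\qquad \Lambda(P,z)=z^T\Sigma y+\|z\|_\Sigma\|y\|_\Sigma .$$
Taking the infimum and the supremum over all steps, define
$$\psi=\inf\Delta(P,z),\qquad c^*=\begin{cases}\sup\Lambda(P,z)/\Delta(P,z),&\psi>0,\\ \infty,&\psi\le0.\end{cases}$$
Both numbers depend only on $R$, $M$ and $R^*$.

**Lemma 1.** *(a) For every step and every vector $x$,*
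$$d(P+zz^T)-d(P)=\Delta(P,z),\qquad \|(I-P)x\|_B^2-\|(I-P-zz^T)x\|_B^2=(z^Tx)(y^Tx).$$
*(b) Let $\varrho$ range over the $m\times m$ non-negative definite matrices of trace one, and let $\sigma_\varrho^2(B)=\mathrm{tr}(\varrho B^2)-\{\mathrm{tr}(\varrho B)\}^2$. Then*
$$\psi=\min_\varrho\{\mathrm{tr}(\varrho B\Sigma)-\sigma_\varrho(B)\sigma_\varrho(\Sigma)\},\tag{2.4}$$
*and $\psi$ is attained by a step in which $P$ has rank at most one.*

*(c) $\Lambda$ is bounded away from zero and infinity. Hence $c^*<\infty$ if and only if $\psi>0$.*

Thus $\Delta$ is the price of the new covariate. The proofs show that $\Lambda$ is the scale of the upper tail of the fit it gains by chance.

### 2.4 Model Selection Consistency

**Assumption 1.** *The size $m$ and the positive definite correlation matrices $R,M,R^*$ are fixed, and $p_n^4/n\to0$. The procedure may use positive definite estimates $\widehat M$ and $\widehat R_s$ in place of $M$ and $R$, provided that $\|\widehat M-M\|+\max_{s\in S_+}\|\widehat R_s-R\|=O_p(p_nn^{-1/2})$.*

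**Assumption 2.** *The covariates are uniformly bounded, and the eigenvalues of $n^{-1}\sum_iX_i^TX_i$ are bounded away from zero and infinity. For a constant $b_1$, $\max_{i,j}|x_{ij}^T\beta^*|\le b_1/2$. On $[-b_1,b_1]$, the function $g^{-1}$ has three continuous derivatives, the first of which is positive, and $\nu\circ g^{-1}$ is positive with two continuous derivatives.*

**Assumption 3.** *The vectors $e_i=A_i(\beta^*)^{-1/2}\{Y_i-\mu_i(\beta^*)\}$ have mean zero and covariance $R^*$, and $\mathrm E\exp(\|e_i\|/b_2)\le2$ for a constant $b_2$.*

**Assumption 4.** *$n^{1/2}p_n^{-1}\min_{k\in T}\beta_k^{*2}\to\infty$.*

The parameter space is $\mathcal B=\{\beta:\max_{i,j}|x_{ij}^T\beta|\le b_1\}$. For $s\in S_-$, the estimate may be any point of $\mathcal B$ supported on $s$, so we need no pseudo true parameters. Let $\epsilon$ stack the vectors $R^{-1/2}e_i$. Let $Z$ stack the matrices $n^{-1/2}R^{-1/2}A_i^{-1/2}D_i$ at $\beta^*$, and let $P_s$ project onto the span of its columns in $s$.

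**Lemma 2.** *Under Assumptions 1–3, with probability tending to one there are roots $\widehat\beta_s$, $s\in S_+$, such that $\max_{s\in S_+}\|\widehat\beta_s-\beta^*\|=O_p\{(p_n/n)^{1/2}\}$. For any such roots, uniformly over $S_+$,*
$$L(\widehat\beta_s)-L(\beta^*)=\|(I-P_s)\epsilon\|_B^2-\|\epsilon\|_B^2+o_p(1),\qquad \widehat d_s=d(P_s)+o_p(1).$$
*Moreover, for a constant $b>0$, uniformly over $\mathcal B$,*
$$L(\beta)-L(\beta^*)\ge bn\|\beta-\beta^*\|^2-O_p(p_nn^{1/2}).\tag{2.5}$$

We use these roots from now on. A direct Bonferroni bound over all models loses the constant $c^*$. Instead, we use the fact that covariates with large scores are rare. Call a random subset $\mathcal H$ of $F$ *thin* if there is a constant $a>0$ such that, for large $n$,
$$\Pr(J\subseteq\mathcal H)\le p_n^{-a|J|}\quad\text{for every }J\subseteq F.$$
For a matrix $\Gamma$, let $\Gamma_K$ be its principal submatrix on $K$, and let $\Gamma^\tau$ retain only its entries of modulus greater than $\tau$. The next lemma says that the discarded entries have little effect on a thin set.

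**Lemma 3.** *Let $p_n\to\infty$, let $\mathcal H$ be thin, and let $\Gamma$ be nonrandom and symmetric with bounded operator norm. For every $\eta>0$ and all sufficiently small fixed $\tau>0$, the matrix $\Xi=\Gamma-\Gamma^\tau$ satisfies the following with probability tending to one:*

*(a) $\max_k\sum_{l\in\mathcal H}\Xi_{kl}^2\le\eta$;*

*(b) $\|\Xi_Kx\|\le\eta|K|^{1/2}$ for all sets $K$ and all $x\in[-1,1]^K$ that vanish outside $\mathcal H$.*

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $p_n\to\infty$ and $\psi>0$. If $c\log p_n\le\gamma_n\le n^{1/2}$ for some $c>c^*$, then*
$$\Pr\Big\{\min_{s\ne T}IC(s)>IC(T)\Big\}\to1.$$

The search covers all $2^{p_n}$ models, and the size of $T$ may diverge.

### 2.5 Lower Bounds

Neither the condition $\psi>0$ nor the constant in Theorem 1 can be improved.

**Theorem 2.** *Suppose that Assumption 1 holds, $p_n\ge2$ and $p_n^8/n\to0$. The designs and coefficients below satisfy Assumptions 2 and 4.*

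*(a) If $p_n\to\infty$ and $0<c<c^*$, there is a Gaussian linear model in which, with probability tending to one, no multiplier in $[0,c\log p_n]$ selects $T$.*

*(b) If $p_n\to\infty$ and $\psi<0$, there is a Gaussian linear model in which, with probability tending to one, no multiplier in $[0,\infty)$ selects $T$.*

*(c) Let $\psi<0$, and take any link and variance function allowed by Assumption 2. There are a design and a vector $\beta^*$ such that the probability of selecting $T$ tends to zero for all responses satisfying Assumption 3 and all $\gamma_n\to\infty$. This holds even for $p_n=2$.*

Parts (a) and (b) cover multipliers chosen from the data. We next identify the criteria that escape these failures.

**Theorem 3.** *(a) For every $R^*$ we have $c^*\ge2$, with equality if and only if $M=R$.*

*(b) If $R=R^*$, then $\psi>0$ and*
$$c^*=1+(\kappa-1+\kappa^{-1})^{1/2}.\tag{2.6}$$

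*(c) Let $m\ge3$. If $M=R$, then $\psi>0$ for every $R^*$. If $M\ne R$, then $\psi<0$ for some $R^*$.*

*(d) Let $m=2$. If $\kappa\le2$, then $\psi>0$ for every $R^*$. If $\kappa>2$, then $\psi<0$ for some $R^*$.*

For $m\ge3$, the robustness of GIC therefore extends to no other member of (2.3). In particular, QIC is robust only under working independence. For $m=2$, QIC is robust exactly when the working correlation lies in $[-1/3,1/3]$. For GIC itself, any constant above 2 can replace $6\omega$ under our assumptions, and no constant below 2 works for all designs.

Replacing the trace by $|s|$ restores a monotone penalty. However, the mismatch still costs signal strength, even when the working correlation is correct. The next result concerns weak signals and does not require Assumption 4.

**Theorem 4.** *Let $R=R^*$ and $M$ be fixed and known, let $p_n\to\infty$ with $p_n\le n$, and put $\varsigma=(\kappa-1)/(2\kappa^{1/2})$. There is a Gaussian linear model with bounded covariates and $\Omega(R)=I$ that has the following property. Suppose that $|T|=p_n^{\vartheta+o(1)}$ with $0\le\vartheta<1$, and that $\beta_k^*=\theta(2\log p_n/n)^{1/2}$ on $T$ for a constant $\theta>0$. Define*
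$$\Theta=\max_{0\le x\le\vartheta^{1/2}}\big\{(\vartheta-x^2)^{1/2}+\varsigma x+(\varsigma^2x^2+c^*/2)^{1/2}\big\}.$$
*If $\theta<\Theta$, then with probability tending to one no penalty depending on $s$ only through $|s|$ selects $T$. If $\theta>\Theta$, a constant multiple of $|s|\log p_n$ is a consistent penalty.*

For $M=R$ we obtain $\Theta=1+\vartheta^{1/2}$, the exact recovery boundary in the Gaussian sequence model (Butucea et al., 2018). For large $\kappa$, the required squared signal $\Theta^2$ is about $\kappa^{1/2}/2$ when $|T|$ is bounded. It is at least $\vartheta(\kappa-1)^2/\kappa$ in general. Polynomial growth of the true model thus raises the loss from order $\kappa^{1/2}$ to order $\kappa$.

## 3. Numerical Examples

We evaluate the results for QIC, so that $M=I$ and $B=R$.

### 3.1 Correct Working Correlation

Let $m=10$, and let $R=R^*$ be exchangeable with parameter $\rho$. Formula (2.6) gives the following critical constants.

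| $\rho$ | 0 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| GIC | 2 | 2 | 2 | 2 |
| QIC | 2 | 2.89 | 4.18 | 6.48 |

### 3.2 Misspecified Working Correlation

First suppose that $R^*=I$, so that $B\Sigma=I$. A standard deviation is at most half the range. Both standard deviations in (2.4) attain this bound when $\varrho$ puts equal weight on the extreme eigenvectors of $R$. Hence
$$\psi=1-(\kappa-1)^2/(4\kappa),\tag{3.1}$$
which is negative exactly when $\kappa>3+2\sqrt2\approx5.83$.

Failure also occurs when the working parameter is well calibrated. Let $R^*$ be exchangeable and let $R$ be AR(1), both with lag-one correlation $\rho>0$. The subspace of vectors that change sign under time reversal is invariant under $R$, and $R^*=(1-\rho)I$ on it. By the argument for (3.1), $\psi<0$ whenever the condition number of $R$ on this subspace exceeds $3+2\sqrt2$.

For even $k\le m$, the vector $(\sin jt_k)_{j\le m}$ with $t_k=k\pi/(m+1)$ lies in this subspace. Its Rayleigh quotient for the tridiagonal matrix $(1-\rho^2)R^{-1}$ is
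$$q_k=1+\rho^2-2\rho\cos t_k-4\rho^2(m+1)^{-1}\sin^2t_k .$$
For $m=10$ and $\rho=0.6$, we have $q_{10}/q_2\approx2.501/0.312>5.83$, so Theorem 2(b) and (c) apply. As $m\to\infty$, the largest such ratio tends to $(1+\rho)^2/(1-\rho)^2$. Thus, for every $\rho>\sqrt2-1$ and all large $m$, there are designs on which no multiplier makes QIC consistent.

## 4. Conclusion

The robustness found by Wu, Gao and Carroll (2023) depends on using the same correlation matrix to estimate and to measure fit. Within the family (2.3), a mismatch raises the critical multiplier. When $m\ge3$, it also makes every multiplier inconsistent for some true correlation and design.

Our lower bounds concern worst-case designs, and QIC can behave well on others. We have not decided the boundary cases $c=c^*$ and $\theta=\Theta$, or treated correlation matrices that vary between clusters.

## APPENDIX

We write $p=p_n$, use $C$ for generic constants, and abbreviate "with probability tending to one" as w.h.p.

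**Proof of Lemma 1.** Part (a) follows by expanding the trace and the square.

For (b), put $z_B=Bz-(z^TBz)z$ and $z_\Sigma=\Sigma z-(z^T\Sigma z)z$. Both are orthogonal to $z$, and
$$2z^TBP\Sigma z=\mathrm{tr}\{P(z_Bz_\Sigma^T+z_\Sigma z_B^T)\}.$$
The nonzero eigenvalues of the matrix in parentheses are among $z_B^Tz_\Sigma\pm\|z_B\|\|z_\Sigma\|$. The trace is smallest when $P$ projects on the negative eigenspace, with $P=0$ if there is none. Therefore
$$\min_P\Delta(P,z)=z^TB\Sigma z-\|z_B\|\|z_\Sigma\|.\tag{A.1}$$
If $z$ has blocks $z_i$, this equals the expression in (2.4) with $\varrho=\sum_iz_iz_i^T$. Every $\varrho$ arises with $r=m$, and the minimum exists by compactness.

For (c), let $w_\pm=\frac12(\|z\|_\Sigma\|y\|_\Sigma)^{1/2}(z/\|z\|_\Sigma\pm y/\|y\|_\Sigma)$. Then
$$(z^Tx)(y^Tx)=(w_+^Tx)^2-(w_-^Tx)^2,\qquad w_+^T\Sigma w_-=0,\qquad\|w_+\|_\Sigma^2=\Lambda/2.\tag{A.2}$$
Since $z^Ty=z^TBz\ge\lambda_{\min}(B)$ and $\|y\|\le3\|B\|$, the norm of $w_+$ is bounded and $z^Tw_+$ is bounded away from zero. □

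**Proof of Lemma 2.** Put $\delta=pn^{-1/2}$ and $t=n^{1/2}(\beta-\beta^*)$. Fix $C_0$ and consider $\|t\|\le C_0p^{1/2}$. On this ball all linear predictors are within $O(\delta)$ of their true values.

Consider a matrix $n^{-1}\sum_iX_i^T\Phi_iX_i$, where $\Phi_i$ is a polynomial of degree at most two in $e_i$. Suppose that its coefficients are bounded Lipschitz functions of the working matrices and of the linear predictors at one or two points of the ball. At the limiting values of these arguments, each entry has variance $O(1/n)$. The matrix is then within $O_p(\delta)$ of its mean in Frobenius norm.

The same calculation shows that $H=n^{-1}\sum_i(1+\|e_i\|^2)X_i^TX_i$ has norm $O_p(1)$. Moving the arguments by $O_p(\delta)$ changes the matrix by at most $O_p(\delta)\|H\|$. Hence, uniformly over the ball and over $s\in S_+$, up to $O_p(\delta)$ in operator norm,
$$-n^{-1}\frac{\partial U}{\partial\beta^T}\approx\Omega(R)\approx Z^TZ,\qquad \frac1{2n}\nabla^2L\approx\Omega(M)\approx Z^TBZ,\qquad W\approx Z^T\Sigma Z.\tag{A.3}$$
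For (2.1), the statement about $L$ holds when $\widehat\beta_F$ is in the ball. The eigenvalues of $Z^TZ$ are bounded away from zero and infinity.

The vector $n^{-1/2}U(\beta^*)$ is linear in the entries of $\widehat R_s^{-1}$, with coefficient vectors of norm $O_p(p^{1/2})$. Thus, uniformly,
$$n^{-1/2}U(\beta)=Z^T\epsilon-Z^TZt+O_p(\delta p^{1/2}).$$
As $\|Z^T\epsilon\|=O_p(p^{1/2})$, we have $t^TU(\beta)<0$ on the whole boundary of the ball, with probability close to one when $C_0$ is large. As in Wang (2011), Brouwer's theorem gives a root inside the ball. This applies to all the coordinate subspaces $s\in S_+$ at once. Every such root satisfies $Zt=P_s\epsilon+O_p(\delta p^{1/2})$.

Similarly,
$$-\tfrac12n^{-1/2}\nabla L(\beta^*)=Z^TB\epsilon+O_p(\delta p^{1/2}).$$
For (2.1), this also uses that the derivative of $n^{-1}\nabla L(\beta^*)$ with respect to $\widehat\beta_F$ has the form considered above with mean zero, and so is $O_p(\delta)$. Taylor's formula and (A.3) now give both expansions, with errors $O_p(p\delta)=o_p(1)$.

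For (2.5), under either measure of fit, $L(\beta)-L(\beta^*)$ is w.h.p. the sum of a term bounded below by $bn\|\beta-\beta^*\|^2$ and a term linear in the residuals. In (2.1), replacing the estimated weights in the latter term by their limits costs $O_p(n\delta)$. What remains is a sum of boundedly many processes
$$\sum_ie_{il}f_i\{x_{ij}^T(\beta-\beta^*)\},$$
where the $f_i$ are nonrandom, uniformly Lipschitz and zero at zero. The set $\mathcal B$ has bounded diameter. By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum of each process is at most $C\,\mathrm E\|\sum_i\pm e_{il}x_{ij}\|\le C(np)^{1/2}$, where the signs are independent and uniform. □

**Proof of Lemma 3.** By scaling, assume $\|\Gamma\|\le1$, and let $\tau<1$. For weights $w_l\in[0,1]$, expanding the product and using convexity gives
$$\mathrm E\prod_{l\in\mathcal H}p^{aw_l}\le\prod_l\{1+(p^{aw_l}-1)p^{-a}\}\le\exp\Big(\sum_lw_l\Big).$$
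Consequently,
$$\Pr\Big(\sum_{l\in\mathcal H}w_l\ge t\Big)\le\exp\Big(\sum_lw_l\Big)p^{-at}.\tag{A.4}$$

Fix an integer $h\ge3/a$. Apply (A.4) with $w_l=\Xi_{kl}^2/\tau^2$ and with $w_l=1(\Gamma^\tau_{kl}\ne0)$. Both sets of weights sum to at most $\tau^{-2}$. Hence w.h.p., for all $k$,
$$\sum_{l\in\mathcal H}\Xi_{kl}^2\le h\tau^2,\qquad|\{l\in\mathcal H:\Gamma^\tau_{kl}\ne0\}|\le h.\tag{A.5}$$
This proves (a). The second bound and the Cauchy–Schwarz inequality give $\|(\Gamma^\tau v)_{\mathcal H}\|^2\le h\|v\|^2$ for all $v$. Thus
$$\|(\Xi v)_{\mathcal H}\|\le2h^{1/2}\|v\|.\tag{A.6}$$
Also $\|\Xi\|\le1+\tau^{-1}$, since the absolute row sums of $\Gamma^\tau$ are at most $\tau^{-1}$.

For (b), put $j=|K|$. By duality, it suffices to show that w.h.p.
$$\sum_{l\in K\cap\mathcal H}|(\Xi v)_l|\le6h\tau^{1/4}j\tag{A.7}$$
for all $K$ and all $v$ supported on $K$ with $\|v\|^2\le j$. Such a $v$ has $\|v\|_1\le j$. If $j\le\tau^{-1/2}$, the sum is at most $\tau j^2$, which is enough. Otherwise let $N=\lceil\tau j\rceil\le2\tau^{1/2}j$.

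Let $\mathcal V_j$ consist of the vectors $v'=(j/N)\sum_{i=1}^N\chi_i$ with $\|v'\|^2\le9j/\tau$, where each $\chi_i$ is zero or a signed coordinate vector. There are at most $(2p+1)^N$ of them. Each set
$$J(v')=\{l:|(\Xi v')_l|>\tau^{1/2}\}$$
has at most $C_\tau N$ elements. By (A.4), it contains $hN$ or more points of $\mathcal H$ with probability at most $e^{C_\tau N}p^{-3N}$. Each $N$ arises from boundedly many $j$. A union bound shows that w.h.p. $|J(v')\cap\mathcal H|\le hN$ for all $j$ and all $v'\in\mathcal V_j$.

Now fix $\mathcal H$ in these events, together with $K$ and $v$. Draw the $\chi_i$ independently, taking the $k$th coordinate vector with the sign of $v_k$ with probability $|v_k|/j$, and zero otherwise. Then $\mathrm Ev'=v$, and by (A.5),
$$\mathrm E\|v'-v\|^2\le j/\tau,\qquad\mathrm E\|\{\Xi(v'-v)\}_{\mathcal H}\|^2\le h\tau j.$$
Some realization satisfies both bounds with an extra factor 3, and it belongs to $\mathcal V_j$. Split the sum in (A.7) according to membership of $J(v')$, and use (A.6) on the part inside. The sum is at most
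$$(hN)^{1/2}\,2(hj)^{1/2}+\tau^{1/2}j+(3h\tau)^{1/2}j\le6h\tau^{1/4}j.\qquad\square$$

**Proof of Theorem 1.** By Lemma 2, $L(\widehat\beta_T)-L(\beta^*)$ and $\widehat d_T$ are $O_p(p)$. Also $\widehat d_s\ge0$ for all $s$. Hence (2.5), Assumption 4 and $\gamma_n\le n^{1/2}$ exclude all of $S_-$ w.h.p. It remains to treat $s=T\cup K$ with $\emptyset\ne K\subseteq T^c$.

*Step 1: notation.* Let $\widetilde Z=(I-P_T)Z_{T^c}$, where $Z_{T^c}$ holds the columns outside $T$. Put
$$\Gamma_1=\widetilde Z^T\widetilde Z,\quad\Gamma_2=\widetilde Z^TB\widetilde Z,\quad\Gamma_3=\widetilde Z^T\Sigma\widetilde Z,\quad\Gamma_4=\widetilde Z^T(BP_T\Sigma+\Sigma P_TB)\widetilde Z,$$
$$u=(\log p)^{-1/2}\widetilde Z^T\epsilon,\qquad v=(\log p)^{-1/2}\widetilde Z^TB(I-P_T)\epsilon .$$
The four matrices have bounded norms. Since $\Gamma_1$ is a Schur complement in $Z^TZ$, its spectrum lies in a fixed compact subinterval of $(0,\infty)$.

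The decrease in $\|(I-P_s)\epsilon\|_B^2/\log p$ and the increase in $d(P_s)$, on passing from $T$ to $T\cup K$, are
$$\mathcal G(K)=2v_K^T\Gamma_{1K}^{-1}u_K-u_K^T\Gamma_{1K}^{-1}\Gamma_{2K}\Gamma_{1K}^{-1}u_K,$$
$$\mathcal D(K)=\mathrm{tr}(\Gamma_{1K}^{-1}\Gamma_{2K}\Gamma_{1K}^{-1}\Gamma_{3K})+\mathrm{tr}(\Gamma_{1K}^{-1}\Gamma_{4K}).$$
By Lemma 1, each added element increases $\mathcal D$ by at least $\psi$. Fix $c'\in(c^*,c)$ and $\eta\in(0,1)$. We show that w.h.p.
$$\mathcal G(K)\le c'\mathcal D(K)+C\eta|K|\quad\text{for all }K.\tag{A.8}$$
Here and below $C$ does not depend on $\eta$. Given (A.8), Lemma 2 yields, w.h.p. and uniformly in $K$,
$$\{IC(T\cup K)-IC(T)\}/\log p\ge\{(c-c')\psi-C\eta\}|K|-o_p(1).$$
This is positive for small $\eta$, which proves the theorem.

*Step 2: tails.* Suppose that $w=Z\alpha+BZ\alpha'$ with $\|\alpha\|+\|\alpha'\|=O\{(p\log p)^{1/2}\}$. Every block of $w$ has norm $O\{p(\log p/n)^{1/2}\}=o(1)$. Assumption 3 and independence give, uniformly,
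$$\log\mathrm E\exp(w^T\epsilon)=\{1/2+o(1)\}\|w\|_\Sigma^2.\tag{A.9}$$
All Chernoff bounds below use vectors of this form. First, (A.9) shows that $\|u\|_\infty+\|v\|_\infty\le C$ w.h.p. Second, the set
$$\mathcal H_0=\{k:\max(|u_k|,|v_k|)>\eta\}$$
is thin. Indeed, if $J\subseteq\mathcal H_0$, then one of the $4^{|J|}$ sums obtained by choosing $\pm u_k$ or $\pm v_k$ for each $k\in J$ exceeds $\eta|J|$. Each sum has variance at most $C|J|/\log p$, so it does so with probability at most $p^{-\eta^2|J|/C}$.

We need two facts about a thin set $\mathcal H$ in a nonrandom graph with degrees at most a constant $d_0$.

- The set $\mathcal H$ together with its neighbors is thin. If it contains $J$, assign to each point of $J$ an equal or adjacent point of $\mathcal H$. There are at most $(d_0+1)^{|J|}$ assignments, and each uses at least $|J|/(d_0+1)$ distinct points.
- W.h.p., the connected subsets of $\mathcal H$ have bounded size. There are only $O(p)$ connected sets of any fixed size, and we may take that size above $1/a$.

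*Step 3: localizing the gain.* Let $\bar u,\bar v$ equal $u,v$ on $\mathcal H_0$ and vanish elsewhere. Choose a polynomial $f$ within $\eta$ of $t\mapsto1/t$ on the spectral interval of Step 1. Replacing $u,v,\Gamma_{1K}^{-1}$ by $\bar u,\bar v,f(\Gamma_{1K})$ changes $\mathcal G(K)$ by at most $C\eta|K|$. The result is a fixed finite linear combination of terms
$$x_K^T\Gamma_{i_rK}\cdots\Gamma_{i_1K}\bar u_K,\qquad x\in\{\bar u,\bar v\}.$$

In each term, threshold the matrices one at a time from right to left. A thresholded matrix has boundedly many nonzero entries in each row. At each stage, the vector on the right therefore has bounded entries and vanishes outside a thin set that does not depend on $K$. By Lemma 3(b), the next threshold can be chosen to change the term by an arbitrarily small multiple of $|K|$, for all $K$ at once.

After finitely many stages we obtain a function $\mathcal G^\circ$ such that w.h.p.
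$$|\mathcal G(K)-\mathcal G^\circ(K)|\le C\eta|K|\quad\text{for all }K.\tag{A.10}$$
Join two indices if some thresholded matrix has a nonzero entry between them. This graph has bounded degree. Expanding the matrix products writes $\mathcal G^\circ(K)$ as a sum over walks of bounded length, with loops allowed, that start in $\mathcal H_0$ and stay in $K$. The weight of a walk does not depend on $K$. All these walks lie in a neighborhood $\mathcal H_1$ of $\mathcal H_0$ of bounded radius, which is thin.

*Step 4: localizing the penalty.* Apply Lemma 3(a) to $\mathcal H_1$ and $\Gamma_1,\ldots,\Gamma_4$, with $\eta^2$ in place of $\eta$. Enlarge the graph by the entries above the resulting threshold. Its degree remains bounded.

Let $K_1,\ldots,K_q$ be the connected components of $K\cap\mathcal H_1$. Each walk stays in one component, so $\mathcal G^\circ(K)=\sum_i\mathcal G^\circ(K_i)$. By (A.10),
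$$\mathcal G(K)\le\sum_i\mathcal G(K_i)+C\eta|K|.\tag{A.11}$$
On $K\cap\mathcal H_1$, deleting the entries between different components changes each of the four matrices by at most $\eta|K|^{1/2}$ in Frobenius norm. It also preserves their spectral bounds. Since $\mathcal D$ is increasing,
$$\mathcal D(K)\ge\mathcal D(K\cap\mathcal H_1)\ge\sum_i\mathcal D(K_i)-C\eta|K|.\tag{A.12}$$

*Step 5: small sets.* By Step 2, w.h.p. every $K_i$ has size at most a constant $j_0$, for all $K$ at once. There are $O(p)$ pairs $(J,k)$ with $k\notin J$ such that $J\cup\{k\}$ lies in a connected set of size at most $j_0$.

For such a pair, adding $k$ to $T\cup J$ is a step. By Lemma 1(a) and (A.2), the increment of $\mathcal G$ is at most $(w_+^T\epsilon)^2/\log p$, where $w_+^T\epsilon$ has variance $\Lambda/2$. The increment of $\mathcal D$ is $\Delta\ge\Lambda/c^*$. By (A.9), the first increment exceeds $c'$ times the second with probability at most $2p^{-c'/c^*+o(1)}=o(1/p)$.

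W.h.p. this happens for none of the pairs. Adding the elements of $K_i$ one at a time gives $\mathcal G(K_i)\le c'\mathcal D(K_i)$. Together with (A.11) and (A.12), this proves (A.8). □

**Proof of Theorem 2.** Choose a step $(P,z)$ in $\mathbb R^{rm}$. For (a), choose it with $c\Delta<\Lambda$, which is possible by Lemma 1 whether or not $\psi>0$. For (b) and (c), choose it with $\Delta=\psi<0$ and $P$ of rank one.

Let $f_1,\ldots,f_q$ be an orthonormal basis of the range of $P$. Put $N=\lfloor n/r\rfloor$ and $J=\lfloor p/(q+1)\rfloor$. Let $\phi_1,\phi_2,\ldots$ be the discrete cosine basis of $\mathbb R^N$, whose entries are at most $(2/N)^{1/2}$ in modulus. Define $Z^0$ by the following orthonormal columns:

- the true columns $\phi_j\otimes f_l$, for $j\le J$ and $l\le q$;
- the null columns $\phi_j\otimes z$, for $j\le p-qJ$.

The remaining $n-rN$ clusters have zero covariates. Let $\zeta=(g^{-1})'/(\nu\circ g^{-1})^{1/2}$. Set $X_i=n^{1/2}R^{1/2}Z_i^0/\zeta(0)$, and set $\beta_k^*=\eta/p$ on $T$ for a small constant $\eta>0$. Assumptions 2 and 4 hold.

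In the Gaussian linear model $Z=Z^0$. For $j\le J$, adding the $j$th null column to $T$ is a step with the same $\Delta$ and $\Lambda$ as $(P,z)$. The corresponding gains $G_j$ in Lemma 1(a) are independent and identically distributed. By (A.2), each is a difference of squares of independent centered normal variables, the first with variance $\Lambda/2$. Hence $\Pr(G_j>t)=\exp[-\{1+o(1)\}t/\Lambda]$ as $t\to\infty$, and
$$\max_{j\le J}G_j=\{\Lambda+o_p(1)\}\log p.$$
By Lemma 2, adding the best of these columns changes the criterion by
$$-\{\Lambda+o_p(1)\}\log p+\gamma_n\{\Delta+o_p(1)\},$$
where the error terms do not depend on $\gamma_n$. This proves (a) and (b).

For (c), all linear predictors are $O(\eta)$, so $\|Z-Z^0\|=O(\eta)$. The projection and the unit vector of the step that adds the first null column therefore change by $O(\eta)$. For small $\eta$, its price is at most $\psi/2$, while its gain is $O_p(1)$. The criterion changes by at most $O_p(1)+\gamma_n\{\psi/2+o_p(1)\}$, which is negative w.h.p. □

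**Proof of Theorem 3.** If $M=R$, then $B=I$, $y=z$, $\Delta=z^T\Sigma z$ and $\Lambda=2\Delta$. Hence $\psi>0$ and $c^*=2$. Since $R$ and $M$ have unit diagonals, $B$ is scalar only in this case.

(a) Suppose that $M\ne R$ and $\psi>0$. Choose $z$ with $z_B\ne0$, and take the minimizing $P$ constructed for (A.1). Direct calculation gives
$$z^T\Sigma y=2z^TB\Sigma z-\Delta=\Delta+2\|z_B\|\|z_\Sigma\|.$$
By the Cauchy–Schwarz inequality, $\Lambda\ge2z^T\Sigma y\ge2\Delta$. If $z_\Sigma\ne0$, the second inequality is strict. Otherwise $P=0$ and $y=(z^TBz)z+2z_B$ is not parallel to $z$, so the first is strict.

(b) Here $\Sigma=I$. With $t=z^TBz$, we have $\Delta=t$ and $\Lambda=t+\{t^2+4\|(I-P)z_B\|^2\}^{1/2}$. The ratio is largest at $P=0$. Moreover,
$$\frac{\|z_B\|^2}{t^2}\le\frac{\{\lambda_{\max}(B)-t\}\{t-\lambda_{\min}(B)\}}{t^2}\le\frac{(\kappa-1)^2}{4\kappa}.\tag{A.13}$$
Equality holds for the combination of extreme eigenvectors for which $t$ is the harmonic mean of the extreme eigenvalues. This gives (2.6).

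(c) Suppose that $M\ne R$. We claim that some $x\in\{-1,1\}^m$ is not an eigenvector of $RM^{-1}$. The $m$ sign vectors with exactly one negative entry are linearly independent, and their sum is $(m-2)\mathbf 1$. If they and $\mathbf 1$ were all eigenvectors, their eigenvalues would agree and $RM^{-1}$ would be scalar. This proves the claim.

For such an $x$, the vectors $w=R^{-1/2}x$ and $Bw$ are linearly independent. Choose a unit $z$ with $(z^TBw)(w^Tz)<0$. The matrix $R^*=(1-t)xx^T+tI$ is a positive definite correlation matrix for $0<t<1$. As $t\to0$, $\Sigma\to ww^T$. Hence (A.1) gives $\psi\le z^TB\Sigma z<0$ for small $t$.

(d) All $2\times2$ correlation matrices have common eigenvectors. Let $B$ have eigenvalues $\lambda_1\ge\lambda_2$, and let $\ell_1,\ell_2$ be the corresponding eigenvalues of $\Sigma$. As $R^*$ varies, $\ell_1/\ell_2$ takes every positive value. By (2.4), $\psi$ is the minimum over $t\in[0,1]$ of
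$$t\lambda_1\ell_1+(1-t)\lambda_2\ell_2-t(1-t)(\lambda_1-\lambda_2)|\ell_1-\ell_2|.$$
If $\lambda_1\le2\lambda_2$, this is positive, because $t(1-t)|\ell_1-\ell_2|<t\ell_1+(1-t)\ell_2$. If $\lambda_1>2\lambda_2$, divide by $\ell_2$ and let $\ell_1/\ell_2\to0$. The limit $(1-t)\{\lambda_2-t(\lambda_1-\lambda_2)\}$ is negative for $t$ slightly below one. □

**Proof of Theorem 4.** Take $z\in\mathbb R^m$ attaining equality in (A.13). Let $Z$ have columns $\phi_k\otimes z$, where the $\phi_k$ form the cosine basis of $\mathbb R^n$. Since $Bz=(z^TBz)z+z_B$ and $\|z_B\|=\varsigma\,z^TBz$, we have exactly
$$L(0)-L(\widehat\beta_s)=2(z^TBz)\log p\sum_{k\in s}f(t_k,\xi_k),\qquad f(t,\xi)=t^2+2\varsigma t\xi .$$
The points $(t_k,\xi_k)$ are independent and normal with covariance $I/(2\log p)$. Their mean is $(\theta,0)$ for $k\in T$, and zero otherwise.

A centered point falls in a fixed open disc $O$ with probability $p^{-\inf_{x\in O}\|x\|^2+o(1)}$. Its norm exceeds $t$ with probability $p^{-t^2}$. It follows that the null points converge in probability, in Hausdorff distance, to the unit disc. Likewise, the true points converge to the disc $\mathcal C$ with center $(\theta,0)$ and radius $\vartheta^{1/2}$. The maximum of $f$ on the unit disc is $\{1+(1+4\varsigma^2)^{1/2}\}/2=c^*/2$.

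The set $\{f\ge c^*/2\}$ has two disjoint closed components. One lies in $t<0$, and the other is
$$t\ge-\varsigma\xi+(\varsigma^2\xi^2+c^*/2)^{1/2}.$$
The disc $\mathcal C$ lies in the latter exactly when $\theta\ge\Theta$, and in its interior when $\theta>\Theta$. If $\theta>\Theta$, the penalty $c(z^TBz)|s|\log p$ with $c$ slightly above $c^*$ therefore selects $T$ w.h.p.

If $\theta<\Theta$, the connected set $\mathcal C$ lies in neither component, so $\min_{\mathcal C}f<c^*/2$. W.h.p. some true covariate then has a smaller gain than some null covariate. Exchanging them improves the fit without changing the model size. □
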